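# Reasoning about CP-nets over fixed table languages: universality and undecidability results

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint satisfaction over a fixed finite language is either polynomial or NP-complete, and it is natural to seek a similar classification for conditional preferences. We consider CP-nets, possibly cyclic, whose totally ordered preference tables come from a fixed finite language. We prove that every problem in NP is polynomial-time Turing equivalent to the existence of an undominated outcome for some such language. One may either use a single (large) domain for all problems, or allow at most two parents per feature. Likewise, every problem in PSPACE is equivalent to the absence of preference cycles for some language with at most two parents per feature. The two problems therefore have no dichotomy, unless P = NP or P = PSPACE, respectively. Unconditionally, no algorithm separates the languages that guarantee an undominated outcome from those for which its existence is NP-complete.

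## 1 Introduction and Motivation

A system that collects conditional preferences must check that they make sense before acting on them. Domshlak, Rossi, Venable and Walsh [2003] distinguish two such checks. Preferences are *satisfiable* if some outcome is undominated, and *asymmetric* if they contain no cycle. These authors prove that satisfiability of general sets of statements is NP-complete, and they call for a study of its tractable cases. Asymmetry was later shown to be PSPACE-complete, even for CP-nets [Goldsmith *et al.*, 2008]. Acyclic CP-nets always have both properties [Boutilier *et al.*, 2004], so for CP-nets the question concerns cyclic dependencies.

Tractable cases can be sought by restricting the graph or by restricting the language. For satisfiability, the first route is well understood. Working with pure Nash equilibria and assuming FPT ≠ W[1], Jiang and Safari [2010] characterize the tractable recursively enumerable classes of graphs of bounded in-degree. The second route has led to complete classifications of both hard and weighted constraints. It also works for Boolean CP-nets: undominated outcomes are fixed points, and Kosub [2008] proves a dichotomy for fixed-point existence over classes of Boolean functions closed under composition. Since undominated outcomes are the solutions of a constraint problem, one might expect a dichotomy on every finite domain.

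We show instead that fixed languages of CP-net tables realize **every** complexity in NP for satisfiability, and **every** complexity in PSPACE for asymmetry. For example, there is a language whose satisfiability problem is equivalent to graph isomorphism. For another, undominated outcomes always exist, and finding one is equivalent to factoring. In the case of satisfiability, the cause is the requirement that each feature have just one table. If two tables per feature are allowed, the same languages obey a dichotomy.

Encoding a computation in a CP-net is routine. The difficulty is the upper bound: an input may connect the tables in any way, and no unintended wiring may be harder than the chosen problem. Moreover, a table sees only the values of its parents, so it cannot tell whether two paths lead to the same feature.

The closest result we know is that of Feder and Vardi [1998], proved in detail by Barsukov and Madelaine [2023]: monotone monadic SNP with inequality contains a problem equivalent to each problem in NP. That logic can test the equality of input elements directly. Bodirsky and Grohe [2008] obtain universality for constraints by using infinite domains. We have neither resource, and as far as we know these are the first such results for CP-nets.

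## 2 Formalisms for Constraints and Preferences

### 2.1 Constraint languages

We use three published results, none of them in the proofs of universality.

- For each finite set of relations on a finite domain, the constraint satisfaction problem (CSP) is in P or NP-complete [Bulatov, 2017; Zhuk, 2020].
- For each finite set of cost functions on a finite domain, with rational or infinite values, the weighted CSP is in P or NP-hard. This combines the previous result with [Kozik and Ochremiak, 2015; Kolmogorov *et al.*, 2017].
- For each decidable set $B\notin\mathrm P$, some set $A\notin\mathrm P$ many-one reduces to $B$ in polynomial time, while $B$ has no polynomial-time Turing reduction to $A$ [Ladner, 1975].

### 2.2 CP-nets and table languages

A *table* of arity $k$ over a finite domain $D$ assigns a strict total order on $D$ to each tuple in $D^k$. Its *top function* returns the best value in that order. Tables of arity 0 are *unconditional*. A *copy table* has arity 1 and the identity as its top function.

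A *language* $\Gamma$ is a finite set of tables over one domain. A *$\Gamma$-net* is a finite set of features, each with one table from $\Gamma$ and a corresponding list of other features, its parents. Our algorithms allow repeated parents, while our hard instances have none, so either convention may be used.

An *outcome* assigns a value to each feature. An *improving flip* changes one feature to a value that its table ranks higher, given the values of its parents. An outcome is *undominated* if it has no improving flip. Equivalently, it solves the equations
$$X=f_X(\text{parents of }X),$$
where $f_X$ is the top function of $X$. The problem $\mathrm{SAT}(\Gamma)$ asks whether a $\Gamma$-net has an undominated outcome. The problem $\mathrm{ASYM}(\Gamma)$ asks whether it has no *improving cycle*, that is, no nonempty sequence of improving flips returning to its start.

For example, consider Boolean features arranged in a directed ring. If each prefers to negate its parent, the net is satisfiable exactly when the ring has even length. If each prefers to copy its parent, the net is always satisfiable. However, on a copying ring of length at least three, a single 1 can travel around forever, so the net is not asymmetric. We will use both rings.

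A problem *captures* a set $A\subseteq\{0,1\}^*$ if:

1. $A$ many-one reduces to it in polynomial time; and
2. a polynomial-time algorithm, given an instance, either correctly rejects it or outputs a list of strings such that the instance is positive iff all of them belong to $A$.

In particular, the problem is then polynomial-time Turing equivalent to $A$.

## 3 Satisfiability

We begin with sets of statements that need not form a CP-net. When a feature has several tables, a flip is improving if any of them says so.

**Theorem 1.** *Let $\Gamma$ contain a copy table. If each feature may have up to two tables from $\Gamma$, then satisfiability is in P or NP-complete.*

**Proof:** Each instance is a CSP whose relations are the graphs of the top functions. Conversely, given such a CSP, make each variable a feature without tables. For each constraint $x=f(y_1,\dots,y_k)$, add a feature with two tables. One copies $x$, and the other applies $f$ to fresh copies of the $y_i$. The two problems are thus equivalent, and the CSP dichotomy applies. □

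For general sets of statements, an acyclic graph of bounded in-degree does not suffice for tractability unless P = NP, contrary to Theorem 2 of [Domshlak *et al.*, 2003]. A clause $x\vee y\vee z$ is enforced by a new Boolean feature with two opposite statements, both conditioned on $\bar x\bar y\bar z$. We do not use that theorem.

With exactly one table per feature, the situation changes. A *verifier* for $A\in\mathrm{NP}$ is a machine that checks witnesses, together with a polynomial bound on their length and on its running time.

**Theorem 2.** *There is a finite domain $D_0$ with the following property. From a verifier for any $A\in\mathrm{NP}$, one can compute a language $\Gamma$ over $D_0$ such that $\mathrm{SAT}(\Gamma)$ captures $A$. The language contains a copy table and all unconditional tables.*

*The reduction to $A$ always outputs a list. In polynomial time, witnesses for the listed strings yield an undominated outcome, and an undominated outcome of the net built from $x$ yields a witness for $x$.*

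The proof occupies Sections 3.1–3.3. A correctly wired grid will have to carry a computation, whereas a faulty grid will be excused. We follow Feder and Vardi [1998] in using an oblivious machine on a grid. Excusing an input by pointing to a fault is a device from distributed computing; see [Balliu *et al.*, 2018]. Our main task is to make all faults visible at once through finitely many values.

### 3.1 Pictures

Fix a nondeterministic one-tape machine $U$ as follows. Its input is $\pi x$, where $\pi$ is a self-delimiting binary code for a verifier and a sufficiently large exponent $k$. First, $U$ deterministically marks $T=(|\pi x|+2)^k$ tape cells. It then makes exactly $T$ round trips over them. Each trip simulates one step of an ordinary universal machine that guesses and checks a witness for $x$, or does nothing if that machine has halted. Finally, $U$ announces the verdict.

All computations on $\pi x$ have the same polynomial length and the same head positions, and none moves left of the first cell. From now on, $\pi=\pi_0\cdots\pi_{r-1}$ is the code for our verifier of $A$.

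The *directions* are $E,W,N,S$, and $\bar d$ is the opposite of $d$. A *label* is a pair $\lambda=(B,\sigma)$, where $B$ is a set of directions, called *walls*, and $\sigma\in\{0,1,\square\}$ is a symbol. It is a *corner* label if $S,W\in B$.

A *picture* is an array of labelled cells $v_{ij}$, with $0\le i\le a$ and $0\le j\le b$, whose walls are exactly its outer sides. We write $v\cdot d$ for the neighbour of $v$ in direction $d$, with $v\cdot d=v$ at a wall. This notation extends to words of directions, read from left to right.

We use the standard finite set of tiles for $U$. The south and north marks of a tile give the contents of a tape cell before and after a step, including the machine state if the head is there. The west and east marks say whether the head crosses that side, in which direction and in which state. There is a tile for each local behaviour allowed by $U$. An accepting head stays in place, and no tile has a rejecting head on its south side.

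A tile *suits* $(B,\sigma)$ if no head enters through a wall and, when $S\in B$, its south mark is $\sigma$, carrying the initial head exactly if $W\in B$. A *tiling* gives each cell a suitable tile so that adjacent marks match. Note that the head may leave through the east wall.

A picture with bottom row $\pi x\square\cdots\square$ is *large* if the computations on $\pi x$ take at most $b$ steps and stay within $a+1$ cells. This can be tested in polynomial time by running any one of them. Successive rows of a tiling describe successive configurations, which gives the following.

**Lemma 1.** *A large picture with bottom row $\pi x\square\cdots\square$ has a tiling iff $x\in A$, and tilings and witnesses can be obtained from each other in polynomial time. If such a picture is not large, a tiling can be computed in polynomial time.*

**Proof:** In a large picture the verdict appears on the south side of a tile, so it must be acceptance. Otherwise, every computation leaves the picture before that happens, and any one of them gives a tiling. □

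Pictures can be recognized by local conditions. The *loops* of a label $(B,\sigma)$ are the words

- $d$, for $d\in B$;
- $d\bar d$, for $d\notin B$;
- $SWNE$, if $S,W\notin B$.

The label $(B,\sigma)$ *agrees* with $(B',\sigma')$ in direction $d$ if

- $d\notin B$ implies $\bar d\notin B'$;
- $B$ and $B'$ contain the same directions perpendicular to $d$;
- $d=E$ and $\sigma=\square$ imply $\sigma'=\square$.

**Lemma 2.** *Consider finitely many labelled cells with arbitrary pointers $v\cdot d$, and a corner $o$. Suppose that, for each cell $v$ reachable from $o$ by $E$ and $N$ pointers, every loop of its label returns to $v$, and its label agrees with that of $v\cdot d$ in each direction $d$. Then these cells, with all their pointers, form a picture.*

**Proof:** Starting at $v_{00}=o$, follow $E$ until an east wall is met, obtaining cells $v_{i0}$. From each of them follow $N$ until a north wall is met, obtaining cells $v_{ij}$. The loops $EW$ and $NS$ reverse these steps. By agreement, $v_{ij}$ first reaches a south wall after exactly $j$ steps south, and then a west wall after exactly $i$ steps west. Hence the cells are distinct and all these walks terminate.

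Suppose $v_{ij}\cdot E=v_{i+1,j}$. By agreement, both cells have a north wall or neither does. In the latter case, the loop $SWNE$ at $v_{i+1,j+1}$ passes through $v_{i+1,j}$, $v_{ij}$ and $v_{i,j+1}$. Therefore $v_{i,j+1}\cdot E=v_{i+1,j+1}$.

By induction, the columns have equal height and the east pointers are correct. The loops determine the remaining pointers, and agreement determines the remaining walls. □

### 3.2 The tables

There are 13 *colours*. A *state* $c$ consists of:

- an entry $c[p]$, made of a label and a colour, for each word $p$ of at most four directions;
- a bit saying whether $c$ *escapes*;
- either a tile or no tile.

The colour of $c$ is that of $c[\epsilon]$, where $\epsilon$ is the empty word. Informally, $c[p]$ describes the cell reached along $p$.

For each label $\lambda=(B,\sigma)$ we define a relation $R_\lambda$ on states $c_0,c_E,c_W,c_N,c_S,c_1,\dots,c_r$. Say that $c_0$ *shows a fault* if $c_0[p]$ and $c_0[\epsilon]$ have different colours for some loop $p$ of $\lambda$, or if $\lambda$ fails to agree with the label of $c_0[d]$ in some direction $d$. Say that the *header test* succeeds if, for every $0\le i<r$, the label of $c_i[\epsilon]$ has symbol $\pi_i$ and no east wall, and $c_i[E]$ has the colour of $c_{i+1}$.

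The relation $R_\lambda$ holds when all the following conditions do.

- **(R1)** $c_0[\epsilon]$ has label $\lambda$, and $c_0[dp]=c_d[p]$ for all directions $d$ and all words $p$ with $|p|\le3$.
- **(R2)** If $c_0$ escapes, then it shows a fault, or $c_d$ escapes for some $d\in\{E,N\}\setminus B$.
- **(R3)** If $c_0$ has a tile, then this tile suits $\lambda$, and $c_d$ has a matching tile for each $d\in\{E,N\}\setminus B$.
- **(R4)** If $\lambda$ is a corner label and the header test succeeds, then $c_0$ escapes or has a tile.

A *stamp* is a label together with four colours. The domain $D_0$ consists of all triples (state, stamp, bit). It does not depend on $\pi$.

The table $T_\lambda$ has $r+5$ parents: a *first* parent, four *direction* parents and $r$ *header* parents. Let their states be $c_0,c_E,c_W,c_N,c_S,c_1,\dots,c_r$, and let the first parent have stamp $t_0$ and bit $z_0$. The top value is $(c_0,t,z)$, where $t$ consists of $\lambda$ and the colours of $c_E,c_W,c_N,c_S$, and
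$$z=\begin{cases}0&\text{if }R_\lambda\text{ holds or }t\ne t_0,\\ 1-z_0&\text{otherwise.}\end{cases}$$
The rest of each order is arbitrary. The language $\Gamma$ consists of the tables $T_\lambda$, a copy table and all unconditional tables.

Enforcing a condition by a bit that otherwise negates itself is familiar; see [Kosub, 2008]. Here the state and the bit are read from the *same* parent. As the next lemma shows, each freely chosen state can then impose only one condition, however the tables are wired.

### 3.3 Arbitrary nets

Take any $\Gamma$-net and view it as a system of equations. Repeatedly identify a copy feature with its parent. This preserves solutions, although features may become their own parents. A cycle of copies becomes one unconstrained feature.

Join every feature with a table $T_\lambda$ to its first parent, and call the connected components *cells*. Each cell contains exactly one unconditional feature, unconstrained feature, or directed cycle of first parents.

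- A cell with an unconditional feature is *pinned* to the state of that feature's top value.
- A cell with an odd cycle is *constrained*, and the features on the cycle are its *owners*.
- All other cells are *free*.

In a solution, all features of a cell have the same state. The states of the cells also determine the stamp of each owner.

**Lemma 3.** *An assignment of states to cells extends to an undominated outcome iff it respects the pinned cells and each constrained cell has either an owner whose relation holds or two owners with different stamps. The extension can be computed in polynomial time.*

**Proof:** The stamps of all features with tables $T_\lambda$ are determined. Give the unconstrained features arbitrary stamps and bits. Each remaining bit equation is either $z=0$ or $z=1-z_0$. These equations can always be solved along the trees attached to a cycle or a root. On a cycle they are solvable unless its length is odd and every equation is a negation. Finally, some owner has a different stamp from its first parent exactly when the owners' stamps are not all equal. □

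Choose one owner in each constrained cell $v$. Give $v$ the label of that owner's table, and let $v\cdot d$ be the cell of its parent in direction $d$. Give free cells arbitrary labels and let them point to themselves. Pinned cells have no pointers.

A cell is *regular* if it is constrained and

- **(i)** each loop of its label leads back to it without meeting a pinned cell;
- **(ii)** its label agrees with those of its four neighbours;
- **(iii)** all its owners have the same label and, in each direction, have their parents in the same cell.

Suppose every cell reachable from a corner $o$ by $E$ and $N$ pointers is regular. By Lemma 2 these cells form a picture, which we call a *picture of the net*. Different pictures of the net are disjoint, because each is strongly connected and closed under pointers.

Such a picture is *live* if $a\ge r$, its bottom row begins with $\pi$, and every owner of its corner has its header parents in $v_{10},\dots,v_{r0}$, in this order. By agreement, the bottom row of a live picture has the form $\pi x\square\cdots\square$. All live pictures can be found in polynomial time.

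**Lemma 4.** *A $\Gamma$-net is satisfiable iff each of its live pictures has a tiling. Undominated outcomes and such families of tilings can be obtained from each other in polynomial time.*

**Proof:** Take an undominated outcome and a live picture, and write $c_v$ for the state of a cell $v$. By (iii), the owners of any one cell of the picture have equal stamps. By Lemma 3, one of them satisfies its relation.

The picture is closed under pointers, so induction on $|p|$ using (R1) gives $c_v[p]=c_{v\cdot p}[\epsilon]$, with the true labels. Thus no state in the picture shows a fault. By (R2) and downward induction on $i+j$, no cell $v_{ij}$ escapes. The header test succeeds for every owner of the corner, so the corner has a tile by (R4). Now (R3) gives a tiling of the whole picture.

Conversely, suppose tilings of all live pictures are given. We construct states satisfying Lemma 3. Pinned cells keep their prescribed states.

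*Entries.* Given a colouring $\chi$ of the unpinned cells, define their entries by induction on word length:
$$c_v[\epsilon]=(\text{label of }v,\ \chi(v)),\qquad c_v[dp]=c_{v\cdot d}[p].$$
If the walk $p$ from $v$ avoids pinned cells, the colour of $c_v[p]$ is $\chi(v\cdot p)$. Otherwise it is a constant independent of $\chi$.

*Colours.* We place three kinds of demands on $\chi$.

1. For each constrained cell $v$ violating (i), choose one failing loop $p$. Demand that $\chi(v)$ differ from the colour of $c_v[p]$. Charge this demand to $v$.
2. Suppose a constrained cell $v$ satisfies (i), but some owner has its parent in some direction $d$ in a cell $u\ne v\cdot d$. Choose one such pair $d,u$. Demand that $\chi(v\cdot d)$ differ from the colour of $u$. Charge this demand to $v\cdot d$.
3. Suppose the corner $o$ of a picture has an owner with header parents in cells $u_1,\dots,u_r$, where $u_i\ne o\cdot E^i$ for some $i$. Choose one such owner and the least such $i$. Demand that $\chi(o\cdot E^i)$ differ from the colour of $u_i$. Charge this demand to $o\cdot E^i$.

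Each demand asks an unpinned cell to differ in colour from a constant or from another unpinned cell.

At most six demands are charged to any cell $w$. Indeed, a demand of the second kind charged to $w$ comes from $v=w$ or $v=w\cdot\bar d$, because $v$ satisfies (i). Demands of the first two kinds therefore come only from $w$ and its four neighbours, each of which issues at most one. Since pictures are disjoint, there is at most one of the third kind.

It follows that in every nonempty set $Q$ of unpinned cells, some cell occurs in at most 12 demands involving only $Q$ and constants. Remove that cell, colour the others recursively, and then give it one of the 13 colours that remains available. This meets all demands in polynomial time.

*Escape bits and tiles.* Let an unpinned cell escape iff a non-regular cell is reachable from it by zero or more $E$ and $N$ pointers. Put the given tiles on the live pictures, and no tile on any other unpinned cell.

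*Verification.* Let $v$ be constrained. If it satisfies (i) but violates (iii), then two owners have different stamps, either through their labels or through a demand of the second kind. This is enough for Lemma 3.

In the remaining cases, the chosen owner satisfies (R1) and (R3) by construction. If $v$ is not regular, it violates (i) or (ii), so its state shows a fault. If $v$ is regular and escapes, take a shortest path of $E$ and $N$ pointers to a non-regular cell. By (i), its first step crosses no wall and reaches an unpinned cell, which also escapes. Thus (R2) holds.

Condition (R4) needs checking only when $v$ is a corner that does not escape. Then $v$ is the corner of a picture. If the picture is live, $v$ has a tile. If it issued a demand of the third kind, the owner selected there fails the header test at index $i-1$. By (iii), that owner also satisfies (R1)–(R3), so its relation holds.

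Otherwise, every owner has its header parents in the cells $v\cdot E^i$, but the picture is not live. Hence $a<r$ or the bottom row does not begin with $\pi$. The header test then fails on an east wall or a wrong symbol, and (R4) again holds. □

**Proof of Theorem 2:** Given a net, list the strings $x$ of its large live pictures. By Lemmas 1 and 4, the net is satisfiable iff all of them belong to $A$.

Given $x$, take a large picture of polynomial size with $a\ge r$, bottom row $\pi x\square\cdots\square$, and blanks elsewhere. For each cell, create a feature with the table of its label. Its first parent is itself, its direction parents follow the picture, and its header parents are $v_{10},\dots,v_{r0}$. Subdivide every arc by a fresh copy feature, which removes self-parents and repetitions. The resulting net has exactly one picture, and this picture is live. It is therefore satisfiable iff $x\in A$.

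The same lemmas give the claims about witnesses. □

### 3.4 Two parents

The arity can be reduced by the matrix power construction from universal algebra.

**Theorem 3.** *Theorem 2 also holds with tables of arity at most two, over a domain that depends on the verifier.*

**Proof:** Let $m=r+5$ and use the domain $D_0^m$. Take all unconditional tables, a copy table, and tables with the top functions
$$\mathrm{push}(u,v)=(u_1,v_1,\dots,v_{m-1}),\qquad \hat f_\lambda(u)=(f_\lambda(u),\dots,f_\lambda(u)),$$
where $f_\lambda$ is the top function of $T_\lambda$. Splitting every feature into its $m$ coordinates turns any net over this language into a $\Gamma$-net with the same solutions.

Conversely, replace each equation $X=f_\lambda(Y_1,\dots,Y_m)$ by $X=\hat f_\lambda(Z_1)$, where $Z_m$ is $Y_m$ and $Z_i=\mathrm{push}(Y_i,Z_{i+1})$ for $i<m$. Then $Z_1$ lists the first coordinates of the $Y_i$. Keep the copy features and replace constants by constant tuples. The first coordinates of the original features now range over exactly the original solutions. □

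Two parents are necessary. With at most one parent per feature, each component has at most one cycle, and trying every value at one feature of that cycle decides satisfiability in polynomial time.

## 4 Asymmetry

Asymmetry depends on the whole order in each table. Moreover, an improving cycle can leave any features fixed at arbitrary values. We therefore need a different construction.

**Theorem 4.** *From a polynomial-space machine deciding $A$, together with its space bound, one can compute a language $\Gamma$ such that $\mathrm{ASYM}(\Gamma)$ captures $A$. The language consists of all unconditional tables and five tables of arity two.*

We call the two parents *left* and *right*. Two observations organize the proof.

First, a net has an improving cycle iff it has one that flips features of only one strongly connected component. To see this, take a cycle and choose a topologically first component in which it flips a feature. The outside parents of that component never change, so all flips outside it can be deleted. The component must have at least two features.

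Second, given two tables, their *lexicographic product* acts on pairs of values. It compares first coordinates by the first table, applied to the parents' first coordinates. When these are equal, it compares second coordinates by the second table in the same way. A component of product tables has an improving cycle iff one of its two factors does. Indeed, a cycle either projects to a cycle of the first factor or keeps all first coordinates fixed. Conversely, a cycle of either factor can be run with the other coordinates fixed.

Our first factor will control the wiring, and the second will compute.

### 4.1 Forcing chains

A strongly connected component is a *chain* if its features can be listed as $X_1,\dots,X_m$ so that $X_{i+1}$ is the right parent of $X_i$ and $X_i$ is the left parent of $X_{i+1}$. The left parent of $X_1$ and the right parent of $X_m$ must lie outside the component. These two *outer parents* may coincide.

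The *guard table* has values $(\mu,g)\in\{L,R\}\times\mathbb Z_3$, where $\mu$ is called the mode. Let $g_L,g_R$ be the residues of the two parents. Every value of mode $L$ is better than every value of mode $R$. Within mode $L$, smaller $(g-g_L-1)\bmod3$ is better. Within mode $R$, smaller $(g_R-g-1)\bmod3$ is better.

**Lemma 5.** *A strongly connected component of at least two guard features has no improving cycle iff it is a chain, whatever the fixed values outside it.*

**Proof:** Modes cannot change during a cycle. With modes fixed, each feature depends on one parent. On a chain, the only nontrivial components of this reduced dependency graph are pairs $X_i,X_{i+1}$ in modes $R,L$. Every improving flip in such a pair decreases $(g_{i+1}-g_i-1)\bmod3$. By the first observation, there is no improving cycle.

Now suppose the component contains a simple directed cycle of length at least three, or two features that are each other's parent on the same side. Set the modes so that each feature on this ring depends on its predecessor. Its best residue is then that of its predecessor, shifted by $+1$ or $-1$.

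If the shifts have nonzero sum modulo 3, as they do in the case of two features, some residue can always be improved. By finiteness there is an improving cycle. If their sum is zero, translating the residues gives a copying ring of length at least three, which also has an improving cycle.

If neither kind of ring occurs, every arc of the component lies on a cycle of length two that uses opposite sides. Thus, within the component, "left parent" and "right parent" are mutually inverse partial maps. They have no cycles and the component is connected, so it is a chain. □

### 4.2 Rewriting with weighted soft constraints

Consider a finite alphabet in which each *letter* has a symbol in $\{\vdash,0,1,\square,\dashv\}$ and a parity bit, with all combinations occurring. A *rule* has the form $abc\to ab'c$, where $b\ne b'$ have the same symbol and parity. A *cyclic derivation* is a nonempty sequence of rule applications leading from a word back to itself.

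**Lemma 6.** *For any set of rules there are two-parent tables $M_\sigma$, one for each symbol, such that the following holds for every chain with tables $M_{\sigma_1},\dots,M_{\sigma_m}$.*

*(a) If the chain has an improving cycle, then some word $a_1\cdots a_{m+1}$ has a cyclic derivation in which each rewritten position $i$ has symbol $\sigma_i$.*

*(b) Suppose $a_1\cdots a_{m+1}$ has a cyclic derivation, its parities alternate, $a_i$ has symbol $\sigma_i$ for $i\le m$, and $a_{m+1}\ne a_1$. Then the chain has an improving cycle with both outer parents fixed at the same value.*

**Proof:** We adapt Wrochna's [2018] encoding of words by overlapping pairs. Weighted constraints will keep the extra comparisons of a total order out of all cycles.

The values are the pairs $(a,b)$ of distinct letters and the rules $abc\to ab'c$. In both cases, $a$ is *the letter of* the value. Two values are *compatible*, from left to right, in just these cases:

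- a pair $(a,b)$ followed by any value whose letter is $b$;
- a rule $abc\to ab'c$ followed by $(b,c)$ or $(b',c)$.

No value is compatible with itself.

Assign a penalty to each incompatible ordered pair of values. Also assign a penalty to each combination of a symbol $\sigma$ and a value whose letter has another symbol. Choose all these penalties to be distinct powers of 3. Given parent values $\ell,r$, the *cost* of $y$ in $M_\sigma$ is the total penalty of $(\ell,y)$, $(y,r)$ and $(\sigma,y)$. The table prefers smaller cost.

Distinct values $y,y'$ can tie only at cost zero. Indeed, no penalty occurs more than twice in a cost, so equal costs consist of the same penalties. A shared penalty requires $(\ell,y)=(y',r)$ or $(y,r)=(\ell,y')$. Either equality makes $y$ incur the penalty of $(y,y)$, which $y'$ cannot incur.

We break ties at cost zero as follows.

- If $\ell$ is a rule $abc\to ab'c$, the only candidates are $(b,c)$ and $(b',c)$. Prefer $(b',c)$.
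- If $\ell$ is a pair and $r$ is a rule, there is at most one candidate.
- If $\ell=(z,a)$ and $r=(b,c)$, put the rules with left side $abc$ first, then the pair $(a,b)$, and then the rules with right side $abc$. Order each group by one fixed order on rules.

(a) Consider the total penalty of the chain, including its links to the outer parents. It never increases under improving flips, so it is constant on a cycle. Hence every flip of a cycle is between values of cost zero. In particular, each feature that flips holds a letter of its own symbol.

Read the letters of $X_1,\dots,X_m$ and of the right outer parent as a word. A flip in the first case above applies a rule to this word. It cannot occur at $X_1$, whose left parent is fixed, because it could never be undone. A flip in the third case leaves the word unchanged.

It remains to exclude a cycle using only the third case. All letters would then be fixed. The group to which a value belongs is determined by that value and the letter of the right parent. Each feature would therefore only ascend a fixed order, which is impossible.

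(b) Set $X_i=(a_i,a_{i+1})$, and give both outer parents the value $(a_{m+1},a_1)$. An application of $\rho:abc\to ab'c$ at position $i$, where $2\le i\le m$, is simulated on $X_{i-1},X_i$ by three improving flips:
$$(a,b)(b,c)\ \longrightarrow\ \rho\,(b,c)\ \longrightarrow\ \rho\,(b',c)\ \longrightarrow\ (a,b')(b',c).$$
A cyclic derivation thus gives an improving cycle. □

### 4.3 The computation

Let $M$ be a deterministic one-tape machine deciding $A$. By marking its workspace first, we may assume that it visits exactly the first $s(|x|)$ cells on input $x$, where $s$ is a polynomial with $s(n)>n$. Call a word of symbols $\vdash x\,\square^k\dashv$ *bad* if $x\in\{0,1\}^*\setminus A$ and $|x|+k\ge s(|x|)$.

The next lemma uses a counter and a reset, a standard device that also appears in [Goldsmith *et al.*, 2008].

**Lemma 7.** *There is a set of rules with the following properties.*

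*(a) In every cyclic derivation, some interval of positions, all of which are rewritten, spells a bad word.*

*(b) For every bad word and every choice of parities, there are letters with these symbols and parities that, placed between any two letters, admit a cyclic derivation.*

**Proof:** Besides its symbol and parity, a letter holds a *phase* in $\mathbb Z_4$ and finitely much data. The rules ignore parity. A position of phase $p$ can *fire*, advancing to $p+1$, only if it passes two tests.

- Its left neighbour's phase is the odd member of $\{p,p+1\}$.
- Its right neighbour's phase is the even member of $\{p,p+1\}$.

Each test also requires that the two symbols concerned can be adjacent, in that order, in a word of $\vdash\{0,1\}^*\square^*\dashv$. A position with symbol $\vdash$ omits the left test and ignores its left neighbour altogether. The symbol $\dashv$ does the same on the right.

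In a cyclic derivation, each rewritten position fires from all four phases. Its left neighbour must therefore take both phases 1 and 3, unless the left test is omitted. Similarly, its right neighbour must take both phases 0 and 2. Extending in both directions, we find a block $\vdash x\,\square^k\dashv$ all of whose positions are rewritten.

We claim that this block fires in alternating sweeps. Consider adjacent positions in it. The left one passes its right test when their phases are
$$(0,0),\ (1,2),\ (2,2),\ (3,0).$$
The right one passes its left test when they are
$$(1,0),\ (1,1),\ (3,2),\ (3,3).$$
Any other pair would block both positions forever. We may thus direct each link towards the one position that passes its test on that link.

A position whose left link points away from it has even phase. A position whose right link points away from it has odd phase. No position has both properties, so exactly one position has all its links pointing towards it, and only this position can fire.

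Firing from an even phase passes the turn to the right neighbour, whose phase is even. Firing from an odd phase passes it to the left neighbour, whose phase is odd. At either end, the marker keeps the turn for a second firing and the direction reverses. This proves the claim.

A sweep can carry a finite message, created afresh at the end where it starts. We use the data to store such messages, a tape of $M$ between the markers, and a counter with one digit per position. The counter has base $K$, the number of possible contents of a tape cell, including head and machine state.

A rightward sweep increments the counter, performs one step of $M$, and reports whether a rejecting head is present. The step is a function of three adjacent tape cells, defined arbitrarily on malformed contents. The message supplies the old contents of the left cell. A halted head stays in place, and a head moving onto a marker disappears.

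If the counter does not overflow, the leftward sweep preserves the tape and the counter. If it overflows and no rejecting head is present, no rule starts the leftward sweep. If it overflows with a rejecting head present, the leftward sweep restores the initial configuration, read from the unchanging symbols.

To prove (a), repeat the cyclic derivation forever. The counter overflows infinitely often. After a reset, $M$ runs from its initial configuration, and it must have rejected inside the block by the next overflow. So the block spells a bad word.

To prove (b), start with all phases and digits zero and with the initial tape. The machine rejects within $K^{|x|+k}$ steps, before the counter overflows. The derivation therefore never stops, and some word occurs twice. □

**Proof of Theorem 4:** Apply Lemma 6 to the rules of Lemma 7. Let $\Gamma$ consist of the lexicographic products of the guard table with the five tables $M_\sigma$, together with all unconditional tables.

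Given a net, compute its strongly connected components with at least two features. They contain no unconditional features. If one of them is not a chain, reject. This is correct by Lemma 5.

By Lemmas 5–7, a chain with symbols $\sigma_1\cdots\sigma_m$ has an improving cycle iff $\sigma_2\cdots\sigma_m$ contains a bad word as an interval. For the "if" direction, complete the letters of Lemma 7(b) to a word with the required symbols and alternating parities, choosing $a_{m+1}\ne a_1$.

We therefore list every $x$ such that some $\vdash x\,\square^k\dashv$ with $|x|+k\ge s(|x|)$ occurs in a chain after its first position. The net is asymmetric iff all listed strings belong to $A$.

Conversely, given $x$, build the chain with symbols $\square\vdash x\,\square^{s(|x|)-|x|}\dashv$ and two unconditional outer parents. It is asymmetric iff $x\in A$. □

## 5 Comparing CP-nets and Constraints

**Corollary 1.** *If $\mathrm P\ne\mathrm{NP}$, some $\mathrm{SAT}(\Gamma)$ is neither in P nor NP-hard. It is then polynomial-time Turing equivalent to no CSP or weighted CSP over a finite language and domain. If $\mathrm P\ne\mathrm{PSPACE}$, some $\mathrm{ASYM}(\Gamma)$ is neither in P nor PSPACE-hard. Two parents per feature suffice in both cases.*

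**Proof:** Apply Theorems 3 and 4 to the sets that Ladner's theorem gives for complete problems. The second sentence follows from the dichotomies of Section 2.1. □

**Corollary 2.** *No algorithm, given a language over $D_0$, answers "yes" whenever all its nets are satisfiable and "no" whenever its satisfiability problem is NP-complete. In particular, it is undecidable whether a language guarantees an undominated outcome. Tractability of $\mathrm{SAT}(\Gamma)$ is undecidable if $\mathrm P\ne\mathrm{NP}$, and that of $\mathrm{ASYM}(\Gamma)$ is undecidable if $\mathrm P\ne\mathrm{PSPACE}$.*

**Proof:** Given a machine $H$, let $A_H$ contain $x$ iff $x$ encodes a satisfiable formula or $H$ does not halt within $|x|$ steps on the empty input. Compute the language of Theorem 2 for $A_H$. If $H$ never halts, $A_H$ contains every string, so every net is satisfiable. If $H$ halts, $A_H$ is NP-complete. The algorithm would thus solve the halting problem. For asymmetry, use true quantified Boolean formulas and Theorem 4. □

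**Corollary 3.** *Every total NP search problem is polynomial-time Turing equivalent to finding an undominated outcome over some language all of whose nets are satisfiable.*

**Proof:** Apply Theorem 2 to the verifier of the search problem. Every listed string has a witness, and both reductions transfer solutions. □

The table summarizes the comparison, for finite languages over finite domains and up to polynomial-time Turing equivalence.

| Problem | Possible complexities |
|---|---|
| Hard constraints | P or NP-complete |
| Weighted constraints | P or NP-hard |
| Satisfiability, up to two tables per feature, with a copy table | P or NP-complete |
| Satisfiability of CP-nets | every problem in NP |
| Asymmetry of CP-nets | every problem in PSPACE |

A CP-net can also be read as a directed graphical game, whose pure Nash equilibria are the undominated outcomes [Apt *et al.*, 2008]. Our theorems therefore apply to pure equilibria and to the finite improvement property in games built from a fixed finite set of local payoff tables without ties.

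## 6 Future Work

The domain $D_0$ is very large, and we do not know the smallest domain on which satisfiability is universal. We have also not shown that a single domain suffices for asymmetry. Our languages contain all unconditional tables, so that assumption does not restore a dichotomy, but stronger closure assumptions might. Finally, the constructions do not treat dominance between two given outcomes, and its possible complexities over fixed languages on arbitrary finite domains remain to be determined.
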